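# Differentially Private Combinatorial Optimization: Random Sampling Determines the Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under edge-level differential privacy, a global minimum cut can be found with logarithmic additive error, while a minimum $s$-$t$ cut requires linear error. Chandra, Dinitz, Fan and Zou asked which property of a combinatorial problem decides how much noise it needs. We determine the optimal error, up to a subpolynomial factor, for every problem of choosing a lightest or heaviest set from a public family of subsets of $d$ privately weighted elements.

The answer is the *sampling gap* $g$, the largest expected drop in the optimum when weights are replaced by a random sample. Every $(\epsilon,\delta)$-private algorithm with $\delta\le\epsilon/(4d^2)$ has error at least $(g-2)/(4\epsilon)$. An $(\epsilon,0)$-private algorithm achieves $(g+1)d^{o(1)}/\epsilon$. For graph cut problems with a constant number of parts, we reduce the loss to a polylogarithmic factor, and show that allowing an arbitrary approximation ratio saves at most a polylogarithmic factor. All results are information-theoretic.

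## 1 Introduction

Differential privacy [DMNS06] asks that the output distribution of an algorithm barely change when one weight of its input changes by one. In combinatorial optimization, the optimal *value* is easy to release under this constraint. The cost of releasing a *solution* varies widely, even between similar problems. On $n$ vertices and for constant $\epsilon$, the optimal additive error is $\Theta(\log n)$ for minimum cut [GLM+10] and $\Theta(n)$ for minimum $s$-$t$ cut [DMN23]. Chandra, Dinitz, Fan and Zou [CDFZ26] showed that, over wide ranges of $k$, it is $\Theta(n\log k)$ for multiway cut and $\Theta(k\log n)$ for minimum $k$-cut.

Each of these lower bounds has its own construction. The upper bounds come from two general methods.

**Input perturbation.** The shifting mechanism of [CDFZ26] adds noise to a *dominating set* of coordinates and then solves the problem exactly. A small dominating set guarantees small error. This explains the bound for $s$-$t$ cut, but not the bound for minimum cut.

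**Exponential mechanism.** The mechanism of [MT07] has error logarithmic in the number of solutions. After a private augmentation of the input, it suffices to count approximately optimal solutions [GLM+10, CDFZ26]. This condition is not necessary either. Finding a minimum cut in each of two disjoint graphs needs only logarithmic error, although there are exponentially many optimal solutions when one graph is empty.

The main question of [CDFZ26] asks which property of a problem governs how much noise it needs, and where. We study its quantitative form, over all private algorithms.

> *Question: Is there a parameter, defined without reference to privacy, that determines the optimal private error of every combinatorial problem?*

### 1.1 Our results

A *combinatorial problem* is a nonempty family $\mathcal X$ of subsets of $[d]$, called solutions. The private input is $w\in\mathbb R_{\ge0}^d$. A solution $x$ costs $w(x)=\sum_{i\in x}w_i$, and $\mathsf{OPT}(w)$ is the minimum cost. Maximization is covered by complementing every solution. Let $\mathrm{err}_{\epsilon,\delta}(\mathcal X)$ be the infimum, over $(\epsilon,\delta)$-private algorithms $\mathcal A$ that output a solution, of
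$$\sup_w\ \mathbb E[w(\mathcal A(w))]-\mathsf{OPT}(w).$$

#### 1.1.1 A characterization for all combinatorial problems

Write $\mathrm{Poi}(v)$ for a vector of independent Poisson variables with means $v_i$.

**Definition 1.** The *sampling gap* of $\mathcal X$ is
$$g=\sup_{b,v\in\mathbb R^d_{\ge0}}\Big(\mathsf{OPT}(b+v)-\mathbb E\,\mathsf{OPT}\big(b+\mathrm{Poi}(2v)\big)\Big).$$

Here part of the weight is replaced by random unit weights with twice the mean. No fixed solution becomes cheaper on average, but the optimum can still drop because some solution may avoid the sample. A small gap is the analogue, for $\mathcal X$, of Karger's sampling theorem for minimum cuts [Kar99].

**Theorem 2.** *Let $\mathcal X$ be any combinatorial problem with $d\ge2$. For $0<\epsilon\le1/2$ and $0\le\delta\le\epsilon/(4d^2)$,*
$$\frac{g-2}{4\epsilon}\ \le\ \mathrm{err}_{\epsilon,\delta}(\mathcal X)\ \le\ \mathrm{err}_{\epsilon,0}(\mathcal X)\ \le\ \frac{g+1}{\epsilon}\cdot2^{O(\sqrt{\log d})}.$$

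Thus one lower-bound argument and one mechanism are nearly optimal for every problem. In particular,
$$\mathrm{err}_{\epsilon,0}\le d^{o(1)}(\mathrm{err}_{\epsilon,\delta}+1/\epsilon),$$
so approximate privacy never gives a polynomial advantage over pure privacy in this setting.

#### 1.1.2 Sharper bounds for graph cuts

A *$k$-way cut problem* is an arbitrary nonempty family $\mathcal P$ of partitions of $[n]$, each with at most $k$ parts. Its solutions are the sets $\partial P$ of vertex pairs separated by some $P\in\mathcal P$, so $d=\binom n2$. We assume $n\ge3$.

An edge set is *blocking* if it meets $\partial P$ for every $P\in\mathcal P$. Let $\mathbb G(w)$ contain each edge $e$ independently with probability $1-\exp(-w_e)$. The *blocking threshold* is
$$\sigma=\sup\{\mathsf{OPT}(w):\Pr[\mathbb G(w)\text{ is blocking}]\le1/2\}.$$
For minimum cut, blocking means connected.

**Theorem 3.** *Every $k$-way cut problem satisfies $\sigma=O(g+1)$ and the following.*

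1. *There is an $(\epsilon,0)$-private algorithm with expected additive error $O(k^3(\sigma+1)\log^4n/\epsilon)$.*
2. *For $\epsilon,\delta$ as in Theorem 2, every $(\epsilon,\delta)$-private algorithm has worst-case expected cost at least $(\sigma-4)/(64\epsilon)$ on inputs with $\mathsf{OPT}=0$.*

Part 2 applies to algorithms with any approximation ratio. For fixed $k$, approximate privacy and multiplicative error together therefore save only a polylogarithmic factor.

| Problems | Category | Reference | Privacy | Additive error |
|---|---|---|---|---|
| All | Upper bound | [MT07] | pure | $O(\log\lvert\mathcal X\rvert/\epsilon)$ |
| All | Upper bound | Theorem 2 | pure | $(g+1)d^{o(1)}/\epsilon$ |
| All | Lower bound | Theorem 2 | approximate | $(g-2)/(4\epsilon)$ |
| $k$-way cuts | Upper bound | Theorem 3 | pure | $\tilde O(k^3(\sigma+1)/\epsilon)$ |
| $k$-way cuts | Lower bound, any ratio | Theorem 3 | approximate | $(\sigma-4)/(64\epsilon)$ |

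*Table 1: Bounds for entire classes of problems.*

Our mechanisms are not efficient, and they do not sharpen the bounds that are already tight for individual problems. We do not know whether the loss in Theorem 2 can be made polylogarithmic in general. Appendix A discusses further related work.

## 2 Preliminaries

Two weight vectors are *neighboring* if they differ in one coordinate, by at most one. An algorithm is $(\epsilon,\delta)$-*private* if $\Pr[\mathcal A(w)\in S]\le e^\epsilon\Pr[\mathcal A(w')\in S]+\delta$ for all neighbors $w,w'$ and events $S$. For inputs $L$ neighboring steps apart, this gives
$$\Pr[\mathcal A(w')\in S]\ge e^{-L\epsilon}\Pr[\mathcal A(w)\in S]-L\delta.\tag{1}$$

An algorithm is *$c$-smooth* if the probability of any event changes by a factor of at most $e^{c\|u-u'\|_1}$ between inputs $u$ and $u'$. These parameters add under adaptive composition. Running a $1$-smooth algorithm on $u=\epsilon w$ is $(\epsilon,0)$-private.

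We identify sets with indicator vectors, and write $w^{-U}$ for $w$ with its coordinates in $U$ set to zero. We use three elementary facts.

* **(F1)** If $W\sim\mathrm{Poi}(v)$, then $\mathbb E[W_i\Phi(W)]=v_i\,\mathbb E[\Phi(W+\mathbf e_i)]$ for bounded $\Phi$.
* **(F2)** If $W\sim\mathrm{Poi}(2v)$, then $\mathbb E\,e^{-W(x)}\le e^{-5v(x)/4}$ for every set $x$.
* **(F3)** A sum of independent Bernoulli variables with mean at most $\mu$ exceeds $2\mu+t$ with probability at most $e^{-t}$.

The counting conditions used in earlier work bound the sampling gap.

**Proposition 4.** *We have $0\le g\le\ln|\mathcal X|$. Suppose that for some $c\ge1$, all $\alpha\ge1$ and all $w$ with $\mathsf{OPT}(w)>0$, at most $e^{c\alpha}$ solutions cost at most $\alpha\,\mathsf{OPT}(w)$. Then $g\le3c$.*

*Proof.* Taking $v=0$ gives $g\ge0$. Let $w=b+v$. By (F2) and Jensen's inequality, the gap at $(b,v)$ is at most $\ln\sum_xe^{\mathsf{OPT}(w)-w(x)}\le\ln|\mathcal X|$. It is also at most $\mathsf{OPT}(w)$. If $\mathsf{OPT}(w)\ge2c$, the sum is at most $\sum_{t\ge0}e^{c+(t+1)/2-t}\le e^{c+2}$. ∎

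## 3 The Core Mechanism and Its Analysis

Both upper bounds use one mechanism. It repeatedly releases a set that carries most of the remaining weight of an optimal solution.

### 3.1 Problem formalization

We split the input into a public part $b$ and a bounded private part $v$. Fix
$$J=\lceil\log_2d\rceil+1,\qquad\eta=\frac1{8(J+1)},\qquad\Omega=\{0,\tfrac1d,\tfrac2d,\dots,24d\}^d.$$
Let $\mathrm{Ball}(v,R)$ be the set of points of $\Omega$ within $\ell_1$ distance $R$ of $v$.

**Definition 5.** A set $y$ is a *$\Delta$-core* of $(b,v)$ if some optimal solution $x$ for $b+v$ satisfies $y\subseteq x$ and $v(x\setminus y)\le\Delta$. The problem has *$(a,\Delta)$-compressible cores* if, for every $b\ge0$, there is a map $y_b$ on $\Omega$ such that:

* $y_b(v)$ is a $\Delta$-core of $(b,v)$ for every $v\in\Omega$;
* $y_b$ takes at most $e^{a+\eta R}$ values on $\mathrm{Ball}(v,R)$, for every $v\in\Omega$ and integer $R\ge0$.

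**Theorem 6.** *A problem with $(a,\Delta)$-compressible cores has*
$$\mathrm{err}_{\epsilon,0}=O\big(\Delta\log d+(a+\log d)\log^2d\big)/\epsilon.$$

### 3.2 The core mechanism

We measure the quality of a set $y$ by
$$F_v(y)=v(y)+\mathsf{OPT}(b+2v^{-y})-\mathsf{OPT}(b+v).$$
This is $2$-Lipschitz in $v$ for the $\ell_1$ norm, and it is at most $\Delta$ when $y$ is a $\Delta$-core. We select a set with the inverse sensitivity mechanism [MT07, AD20].

**Lemma 7.** *For each $b$ there is a $4\eta$-smooth algorithm $\mathsf{Core}_b$ on $[0,24d]^d$ whose output, with probability at least $1-d^{-5}$, satisfies $F_v(y)\le\Delta^*$. Here $\Delta^*=\Delta+O((a+\log d)\log d)$ is positive and independent of $b$ and $v$.*

*Proof.* For $y$ in the image of $y_b$, let $D_v(y)=\min\{\|v-v'\|_1:y_b(v')=y\}$. Output $y$ with probability proportional to $e^{-2\eta D_v(y)}$. Since $D_v(y)$ is $1$-Lipschitz in $v$, this is $4\eta$-smooth.

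Some point of $\Omega$ lies within distance $1$ of $v$. So the normalizing sum is at least $e^{-2\eta}$, and at most $e^{a+\eta(R+2)}$ sets have $D_v(y)\le R+1$. For an integer $T$,
$$\Pr[D_v(y)>T]\le\sum_{R\ge T}e^{a+4\eta-\eta R}.$$
This is at most $d^{-5}$ for some $T=O((a+\log d)/\eta)$. If $D_v(y)\le T$, then $F_v(y)\le\Delta+2T=:\Delta^*$. ∎

If $\Delta^*>d$, the exponential mechanism already proves Theorem 6. We therefore assume $\Delta^*\le d$.

> **Algorithm 1: The Core Mechanism**
>
> 1. Let $u=\epsilon w$ and $M=10\ln d$. Set $b_i=\max\{0,u_i+\mathrm{Lap}(2)-M\}$, with independent noise. Let $v$ be $u-b$ with each coordinate clipped to $[0,2M]$.
> 2. Set $U=\varnothing$. For $j=0,\dots,J$, let $\lambda_j=2^j\Delta^*/d$ and $v^{(j)}=(v+\lambda_j\mathbf 1)^{-U}$. Draw $y_j=\mathsf{Core}_b(v^{(j)})$ and add its elements to $U$.
> 3. Let $Z=(2M+J+2)d$. If $U$ contains a solution of $b$-cost at most $\mathsf{OPT}(b)+Z$, output the $b$-cheapest solution inside $U$. Otherwise output an optimal solution for $b$.

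*Proof of Theorem 6.* Every $v^{(j)}$ lies in $[0,24d]^d$. Releasing $b$ is $\frac12$-smooth. Given $b$ and the earlier sets, $v^{(j)}$ is a $1$-Lipschitz function of $u$. The $J+1$ calls add $4\eta(J+1)=\frac12$, which proves privacy.

For utility, suppose that all Laplace noises have magnitude at most $M$ and all calls succeed. This fails with probability $O(d^{-4})$. On this event $u=b+v$, and
$$v^{(j)}(y_j)+\mathsf{OPT}\big(b+2(v^{(j)})^{-y_j}\big)\le\mathsf{OPT}(b+v^{(j)})+\Delta^*.\tag{2}$$

Let $x$ attain the optimum on the left for $j=J$. Since $(b+v^{(J)})(x)\ge\mathsf{OPT}(b+v^{(J)})$, inequality (2) gives $v^{(J)}(x\setminus y_J)\le\Delta^*<\lambda_J$. Hence $x$ is contained in the final set $U$.

We also have $v^{(j+1)}\le2(v^{(j)})^{-y_j}$ and $\mathsf{OPT}(b+v^{(0)})\le\mathsf{OPT}(u)+\Delta^*$. Summing (2) yields
$$v(U)+b(x)\le\sum_jv^{(j)}(y_j)+b(x)\le\mathsf{OPT}(u)+(J+2)\Delta^*.$$
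The right side is at most $\mathsf{OPT}(b)+Z$, so the first case of Step 3 applies. The output has $u$-cost at most $v(U)+b(x)$.

On every run, the error in $u$-cost is at most $Z+\|u-b\|_1$, whose second moment is $O(d^2\log^2d)$. By Cauchy–Schwarz, the failure event contributes $O(1)$ to the expected error. Dividing by $\epsilon$ finishes the proof. ∎

## 4 Private Optimization for General Problems

This section proves Theorem 2. Put $\bar g=\lceil g\rceil+1$. By Proposition 4, $\bar g\le d+1$.

### 4.1 Technical overview

We construct compressible cores in three steps.

First, we show that for any known weight vector, all nearly optimal solutions have cores in one small family. This is the only step that must overcome the possibly huge number of such solutions.

That family may change completely between neighboring inputs. Our second step therefore applies the first to a random sample of the input, and records the probability that each element enters the core. Nearby inputs have nearly identical samples, so these probability vectors fall into few clusters on each ball.

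Clusters are not enough, because Definition 5 counts distinct outputs. The third step merges the vectors consistently across all balls. It is the source of the factor $2^{O(\sqrt{\log d})}$.

### 4.2 Cores for known weights

The next proof uses an entropy conditioning argument, as in correlation rounding [RT12]. It then applies the minimax and majority-vote argument of [MY16].

**Lemma 8.** *For every $B\in\mathbb R^d_{\ge0}$ there is a family $\mathcal K(B)$ of $\exp(O(\bar g\log^3d))$ sets with the following property. If $z\ge0$ is supported on a solution $x$ and $(B+z)(x)\le\mathsf{OPT}(B+z)+8\bar g$, then some $y\in\mathcal K(B)$ has $y\subseteq x$ and $z(x\setminus y)\le116\bar g$.*

*Proof.* Let $\Lambda=100\bar g$. Call a solution $x$ *good* if $B(x)\le\mathsf{OPT}(B)+8\bar g$. Every $x$ in the statement is good, because $\mathsf{OPT}(B+z)\le\mathsf{OPT}(B)+z(x)$.

A *challenge* is a pair $(x,u)$ in which $x$ is good, $u\ge0$ vanishes on $x$, $\|u\|_1\le\Lambda$, and the entries of $u$ are multiples of $1/d$. A solution $c$ *answers* it if $(B+u)(c)\le\mathsf{OPT}(B)+20\bar g$.

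**Answering half of the challenges.** Draw $(x,u)$ uniformly from any nonempty set of challenges. Given this pair, draw $s_1,s_2,\dots$ independently, each equal to $i$ with probability $u_i/\Lambda$ and to a dummy symbol otherwise. No $s_j$ lies in $x$.

Let $D_t$ be the conditional law of $s_{t+1}$ given $s_1,\dots,s_t$, and let $H_t\in[0,\ln(d+1)]$ be its expected entropy. Since $(D_t)$ is a martingale,
$$\mathbb E\,\mathrm{KL}(D_{t'}\|D_t)=H_t-H_{t'}\qquad(t'\ge t).$$
Put $m=4\Lambda$. There is a fixed $t=O(m\log d)$ with $H_t-H_{t+m}\le2/400^2$. By Pinsker's inequality, the expected total variation distance between $D_{t'}$ and $D_t$ is at most $1/400$ for $t\le t'\le t+m$.

Write $T=(s_1,\dots,s_t)$. For $j=1,\dots,m$ in turn, maximally couple $s_{t+j}$, whose law given the past is $D_{t+j-1}$, with a symbol $s'_j$ of law $D_t$. Given $T$, the $s'_j$ are independent with law $D_t$. In expectation, at most $m/400=\bar g$ of them lie in $x$.

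Extend $(s'_j)$ by further independent draws from $D_t$. Let $W$ count the occurrences of each element among the first $N$ symbols, where $N$ is an independent Poisson variable of mean $2\Lambda$. Given $T$, we have $W\sim\mathrm{Poi}(2\bar u)$, where $\bar u=\mathbb E[u\mid T]$. Moreover,
$$\mathbb E\,W(x)\le\bar g+\mathbb E(N-m)_+\le\bar g+\mathbb E\,e^{N-m}\le\bar g+1.$$
Let $c_T$ be optimal for $B+\bar u$. By Definition 1,
$$\mathbb E(B+u)(c_T)=\mathbb E\,\mathsf{OPT}(B+\bar u)\le g+\mathbb E(B+W)(x)\le\mathsf{OPT}(B)+10\bar g.$$
As $(B+u)(c_T)\ge\mathsf{OPT}(B)$ always, Markov's inequality shows that the at most $(d+1)^t$ solutions $c_T$ answer half of the challenges.

**Answering all challenges.** There are at most $2^d(d\Lambda+1)^d$ challenges. Repeating the argument $O(d\log d)$ times gives a list $\mathcal C$ of $\exp(O(\bar g\log^2d))$ solutions that answers all of them.

**Taking majorities.** Fix a good $x$. Rounding $u$ down to multiples of $1/d$ changes any cost by at most $1$. So the minimax theorem gives $q\in\mathrm{conv}(\mathcal C)$ with
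$$\langle B+u,q\rangle\le\mathsf{OPT}(B)+21\bar g$$
for every real $u\ge0$ that vanishes on $x$ and has $\|u\|_1\le\Lambda$. Since $\langle B,q\rangle\ge\mathsf{OPT}(B)$, we get $q_i\le0.21$ for $i\notin x$.

By Hoeffding's inequality, some average $\hat q$ of $O(\log d)$ members of $\mathcal C$ has $\|\hat q-q\|_\infty\le1/4$. Let $\mathcal K(B)$ consist of the sets $\{i:\hat q_i\ge1/2\}$ over all averages of that length. The resulting set $y$ lies in $x$, and $q_i\le3/4$ outside $y$. Hence
$$\mathsf{OPT}(B+z)\le\langle B+z,q\rangle\le(B+z)(x)+21\bar g-\tfrac14z(x\setminus y).$$
The hypothesis on $x$ now gives $z(x\setminus y)\le4\cdot29\bar g$. ∎

### 4.3 Fractional cores

Fix $b\ge0$. For each $v\in\Omega$, fix an optimal solution $x(v)$ for $b+v$.

**Lemma 9.** *For every $\theta\in(0,1]$ there is a map $f:\Omega\to[0,1]^d$ such that:*

1. *$f(v)$ vanishes outside $x(v)$, and $\sum_{i\in x(v)}v_i(1-f(v)_i)\le160\bar g/\theta$.*
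2. *For $r\in(0,1)$, every $\mathrm{Ball}(v^\circ,R)$ splits into*
$$\exp\big(O(r^{-2}(\bar g\log^5d+\theta R\log^2d))\big)$$
*classes, on each of which $f$ has $\ell_\infty$ diameter at most $r$.*

*Proof.* Let $I=\lceil\log_2(24d^2)\rceil$ and $\theta_j=2^{j-I}\theta$. Write $x=x(v)$ and set $Y_0=\varnothing$. For $j=1,\dots,I$, independently draw $W_j\sim\mathrm{Poi}(2\theta_jv)$ and define
$$B_j=\theta_jb+W_j^{-x},\qquad z_j=\theta_j(v-v^{-x}),$$
$$\rho_j=(B_j+z_j)(x)-\mathsf{OPT}(B_j+z_j).$$
If $\rho_j\le8\bar g$, obtain $Y_j$ by adding to $Y_{j-1}$ the member of $\mathcal K(B_j)$ supplied by Lemma 8. Otherwise let $Y_j=Y_{j-1}$. Define $f(v)_i=\Pr[i\in Y_I]$.

**Part 1.** Every $Y_j$ lies in $x$. We have $(B_j+z_j)(x)=\theta_j\mathsf{OPT}(b+v)$. Definition 1, applied to the pair $(\theta_jb+z_j,\ \theta_jv^{-x})$, gives $\mathbb E\rho_j\le g$. Thus $\rho_j>8\bar g$ with probability at most $1/8$, independently of earlier stages.

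Let $\xi_j=\theta_j\,\mathbb E\,v(x\setminus Y_j)$. Then $\xi_0\le1$ and $\xi_j\le116\bar g+\frac28\xi_{j-1}$. By induction, $\xi_j\le160\bar g$. The case $j=I$ is Part 1.

**Part 2.** Let $W_j^\circ\sim\mathrm{Poi}(2\theta_jv^\circ)$ be independent samples of the center. For any $v$ in the ball, couple $W_j$ with $W_j^\circ$ so that $\mathbb E\|W_j-W_j^\circ\|_1\le2\theta_jR$.

We encode $Y_I$ for a decoder who knows $b$, $\theta$ and the center's samples. Suppose the decoder has $Y_{j-1}$. We list the unit changes that turn $(W_j^\circ)^{-Y_{j-1}}$ into $W_j^{-x}$. Their number is at most
$$\|W_j-W_j^\circ\|_1+W_j(x\setminus Y_{j-1}),$$
which has expectation at most $2\theta_jR+4\xi_{j-1}$. Each change takes $O(\log d)$ bits. The decoder now knows $B_j$, and we name a member of $\mathcal K(B_j)\cup\{\varnothing\}$. Over all stages, the expected length is $O(\bar g\log^4d+\theta R\log d)$.

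Repeat the whole experiment independently $O(r^{-2}\log d)$ times. With probability at least $3/4$, the average of the sets $Y_I$ is within $r/4$ of $f(v)$ in $\ell_\infty$. With probability at least $3/4$, the total length is at most some $S=O(r^{-2}(\bar g\log^5d+\theta R\log^2d))$. So, with probability at least $1/2$ over the center's samples, some string of at most $S$ bits decodes to within $r/4$ of $f(v)$.

Take a maximal set of points in the ball whose $f$-values are pairwise more than $r/2$ apart. One choice of the center's samples works for half of them, and their strings must be distinct. There are therefore at most $2^{S+2}$ such points. Assigning each point of the ball to the nearest of them in $f$-value gives the classes. ∎

### 4.4 Consistent rounding

Let $h=\lceil\sqrt{\log_2\ln|\Omega|}\rceil=O(\sqrt{\log d})$, $K=2^h$ and $r=1/(5hK)$. The next lemma combines ball growing [AP90] with random landmarks [TZ05].

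**Lemma 10.** *Suppose every ball of integer radius $R$ centered in $\Omega$ splits into at most $e^{a_0+\kappa R}$ classes of $f$-diameter at most $r$. Then there is a map $s:\Omega\to\Omega$ such that, for all $v\in\Omega$ and integers $R\ge0$,*
$$\|f(s(v))-f(v)\|_\infty\le\tfrac15,\qquad|s(\mathrm{Ball}(v,R))|\le e^{2a_0+O(\log d)+K\kappa R}.$$

*Proof.* Say that $s$ has *profile* $(\ell,\gamma)$ if $|s(\mathrm{Ball}(v,R))|\le e^{\ell+\gamma R}$ for all $v$ and $R$. Its *error* is $\max_v\|f(s(v))-f(v)\|_\infty$.

We show how to turn profile $(\ell,\gamma)$ into
$$\big(\ell/K+a_0+O(\log d),\ 2\gamma+\kappa\big)\tag{3}$$
while adding at most $Kr$ to the error. The identity has profile $(\ln|\Omega|,0)$ and error zero. Since $K^h\ge\ln|\Omega|$, applying this step $h$ times proves the lemma.

**Pools.** For integers $0\le i\le K$ and $t\ge0$, define
$$P(v,i,t)=\{s(v'):v'\in\mathrm{Ball}(v,t),\ \|f(v')-f(v)\|_\infty\le ir\},$$
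$$\varphi_i(v)=\max_{t\ge0}\big(\ln|P(v,i,t)|-\gamma t\big).$$
The diameter of $\Omega$ is $24d^2$, so larger $t$ give no new pools.

We have $0\le\varphi_0(v)\le\dots\le\varphi_K(v)\le\ell$. Choose $i<K$ with $\varphi_{i+1}(v)\le\varphi_i(v)+\ell/K$, and choose $t\le24d^2$ attaining $\varphi_i(v)$. Set $P(v)=P(v,i,t)$ and $m=\lfloor\ln|P(v)|\rfloor$. Call $(i,t,m)$ the *type* of $v$. There are $d^{O(1)}$ types.

**Landmarks.** Let $\tau=C\ln|\Omega|$ for a large constant $C$. For each integer $0\le m\le\ln|\Omega|$, form $A_m$ by including each point of $\Omega$ independently with probability $\min\{1,\tau e^{-m}\}$. By (F3) and a union bound, we can fix these sets so that, for every pool $P$ and every $m$:

* $P\cap A_m\ne\varnothing$ if $|P|\ge e^m$;
* $|P\cap A_m|\le2\tau e^{-m}|P|+\tau$.

For $v$ of type $(i,t,m)$, let $s'(v)$ be any point of $P(v)\cap A_m$. This adds at most $Kr$ to the error.

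**Counting.** Fix a ball of radius $R$, one of its classes, and a type $(i,t,m)$. Let $v_1$ have this class and type. Any other such point $v$ is within distance $2R$ of $v_1$, and its $f$-value is within $r$ of $f(v_1)$. Therefore $P(v)\subseteq P(v_1,i+1,t+2R)$. By the choice of $i$ and $t$,
$$\ln|P(v_1,i+1,t+2R)|\le\varphi_{i+1}(v_1)+\gamma(t+2R)\le m+1+\ell/K+2\gamma R.$$
So $s'$ takes $O(\tau e^{\ell/K+2\gamma R})$ values on these points. Summing over classes and types gives (3). ∎

*Proof of the upper bound in Theorem 2.* By Lemma 9, we can apply Lemma 10 with $a_0=\bar g\,2^{O(\sqrt{\log d})}$ and $\kappa=\theta\,2^{O(\sqrt{\log d})}$. Choose $\theta=2^{-O(\sqrt{\log d})}$ so that $K\kappa\le\eta$, and define
$$y_b(v)=\{i:f(s(v))_i\ge1/2\}.$$
Since $f(v)$ vanishes outside $x(v)$, this set lies in $x(v)$. Every element of $x(v)\setminus y_b(v)$ has $f(v)_i<3/4$, so these elements have total $v$-weight at most $640\bar g/\theta$. The problem thus has $(a,\Delta)$-compressible cores with $a,\Delta\le\bar g\,2^{O(\sqrt{\log d})}$. Now apply Theorem 6. ∎

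### 4.5 Information-theoretic lower bound

The lower bound follows the principle that a private algorithm cannot overfit a random sample [DFH+15].

*Proof of the lower bound in Theorem 2.* Fix $(b,v)$, and let $g'$ be the gap at this pair. Move every coordinate with $v_i>4\ln d$ from $v$ into $b$. By (F2), each such coordinate has $\mathbb E(v_i-W_i)_+\le e^{-v_i/4}\le1/d$. The new pair therefore has gap at least $g'-1$, and $\|v\|_1\le4d^2$.

Let $L=\lfloor1/(2\epsilon)\rfloor\ge1/(4\epsilon)$. Run a private algorithm on $L(b+W)$, where $W\sim\mathrm{Poi}(2v)$. Let $\hat x$ be its output, and put $p_i(W)=\Pr[i\in\hat x\mid W]$. By (1),
$$p_i(W+\mathbf e_i)\ge\tfrac12p_i(W)-L\delta.\tag{4}$$
Together with (F1), this gives
$$\mathbb E\,W(\hat x)=\sum_i2v_i\,\mathbb E\,p_i(W+\mathbf e_i)\ge\mathbb E\,v(\hat x)-2L\delta\|v\|_1\ge\mathbb E\,v(\hat x)-1.$$
Hence $\mathbb E(b+W)(\hat x)\ge\mathsf{OPT}(b+v)-1\ge\mathbb E\,\mathsf{OPT}(b+W)+g'-2$. The expected error on $L(b+W)$ is at least $L(g'-2)$. Let $g'$ tend to $g$. ∎

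## 5 Private Graph Cuts

This section proves Theorem 3. Fix a $k$-way cut problem $\mathcal P$ and put $\bar\sigma=\lfloor\sigma\rfloor+1$. A union bound gives $\sigma\le\ln(2|\mathcal P|)$, so
$$\nu:=\bar\sigma\lceil3\ln(2\bar\sigma)\rceil=O(\bar\sigma\log n).$$

### 5.1 Technical overview

For cuts we use cores of the form $\partial Q$, where $Q$ is obtained by merging parts of an optimal partition. There are at most $k^k$ such coarsenings. Instead of averaging the outcomes of a random sample, we can choose the most likely one, which avoids Lemma 10.

It remains to describe a coarsening *exactly* with few bits. The obstacle is a large set of vertices that can move freely between two parts. We show that such a set allows the two parts to be merged.

### 5.2 Describing coarsenings

**Lemma 11.** *Suppose $N\cup\{st\}$ is blocking, and let $X$ be a set of $\nu$ vertices other than $s,t$. Then $X$ can be split into $X_s$ and $X_t$ so that $N$, together with cliques on $X_s\cup\{s\}$ and $X_t\cup\{t\}$, is blocking.*

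*Proof.* Arrange $X$ into $\bar\sigma$ internally disjoint $s$-$t$ paths of equal length, with edge set $\Pi$. Let $z=\bar\sigma\mathbf 1_N+\mathbf 1_\Pi$. Every feasible partition cuts an edge of $N$ or separates $s$ from $t$, so $\mathsf{OPT}(z)\ge\bar\sigma>\sigma$. Thus $N\cup\mathbb G(\mathbf 1_\Pi)$ is blocking with probability greater than $1/2$.

Some whole path appears in $\mathbb G(\mathbf 1_\Pi)$ with probability at most $\bar\sigma(2/3)^{3\ln(2\bar\sigma)}\le1/2$. Take an outcome that is blocking and contains no whole path. Let $X_s$ be the vertices joined to $s$ in $\mathbb G(\mathbf 1_\Pi)$, and let $X_t=X\setminus X_s$. The two cliques contain all sampled path edges. ∎

We need Natarajan's lemma [Nat89]. A family of functions $[n]\to[k]$ *shatters* $X$ if each vertex of $X$ can be given two distinct labels so that every choice between them is realized by the family. A family that shatters no set larger than $D$ has at most $(nk^2)^D$ members.

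Write $Q\preceq P$ if $Q$ is a coarsening of $P$, and $|Q|$ for its number of parts. Let $Q[T]$ be the set of pairs in $T$ that lie in a common part of $Q$.

**Lemma 12.** *For every partition $Q_0$ and edge set $W$, there are families $\mathcal D_j(W,Q_0)$, $j\ge1$, of $n^{O(k+j^3\nu)}$ partitions each, with the following property. Suppose $W$ is blocking and disjoint from $\partial Q_0$. If $Q_0\preceq P\in\mathcal P$ and $|W\cap\partial P|\le8\bar\sigma$, then for some $j\ge1$ there is $Q\in\mathcal D_j(W,Q_0)$ with $Q_0\preceq Q\preceq P$ and $|Q|=|Q_0|+j$.*

*Proof.* Let $N=W\setminus\partial P$. Let $T_0$ consist of the endpoints of $W\cap\partial P$ and one vertex from each part of $P$. For a partition $Q$, let $m(Q)$ be the least size of a vertex set $T$ for which $N\cup Q[T_0\cup T]$ is blocking. Then $m(Q_0)=0$ and $m(P)=\infty$.

Among partitions with $Q_0\preceq Q\preceq P$ and $m(Q)>\nu(|Q|-|Q_0|)$, choose $Q$ with the fewest parts. Set $j=|Q|-|Q_0|\ge1$, and number the parts of $Q$.

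At most $j^2$ pairs $\{\alpha,\beta\}$ of parts of $Q$ lie in a common part of $Q_0$. For each such pair, let $Q^{\alpha\beta}$ be the result of merging it. By minimality, there is a set $T_{\alpha\beta}$ of at most $(j-1)\nu$ vertices for which $N\cup Q^{\alpha\beta}[T_0\cup T_{\alpha\beta}]$ is blocking.

The *description* of $Q$ consists of $W\cap\partial P$, the sets $T_0$ and $T_{\alpha\beta}$, and the labels that $Q$ gives their vertices. There are $n^{O(k+j^3\nu)}$ descriptions. By Natarajan's lemma, it suffices to show that the partitions arising with one fixed description shatter no set of $j^2\nu$ vertices.

Suppose they do. The two labels of any shattered vertex belong to the same part of $Q_0$. So there is a shattered set $X$ of $\nu$ vertices that all use the same pair $\{\alpha,\beta\}$. It avoids $T_0$, where labels are fixed.

Choose $s,t\in T_0$ with labels $\alpha,\beta$, and put $N'=N\cup Q[T_0\cup T_{\alpha\beta}]$. This set depends only on the description. A partition that cuts no edge of $N'\cup\{st\}$ cuts no edge of $N\cup Q^{\alpha\beta}[T_0\cup T_{\alpha\beta}]$. Hence $N'\cup\{st\}$ is blocking.

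Lemma 11 supplies a split of $X$. By shattering, some $Q'$ with our description realizes that split. Then $N\cup Q'[T_0\cup T_{\alpha\beta}\cup X]$ is blocking, so $m(Q')\le j\nu$. This contradicts the choice of $Q'$. ∎

### 5.3 The upper bound

*Proof of Theorem 3, Part 1.* Let $\Delta=Ck\bar\sigma\ln n/\eta$ for a large constant $C$, and let $p=k^{-k}/8$.

**Choosing a core.** Given $w=b+v$, fix an optimal partition $P$ and start with the one-part partition $Q$. While $c=w(\partial P\setminus\partial Q)$ exceeds $\Delta$, refine $Q$ as follows.

Let $\theta$ be the integer power of two with $\bar\sigma\le\theta c<2\bar\sigma$, and consider $W=\mathbb G(\theta w^{-\partial Q})$. Since $P$ is optimal and $\partial Q\subseteq\partial P$, we have $\mathsf{OPT}(w^{-\partial Q})=c$. So $W$ is blocking with probability greater than $1/2$. By Markov's inequality, $|W\cap\partial P|\le8\bar\sigma$ with probability at least $3/4$.

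Thus Lemma 12 applies with probability at least $1/4$. As $P$ has at most $k^k$ coarsenings, there is a fixed $Q'$ with $Q\preceq Q'\preceq P$, $j=|Q'|-|Q|\ge1$ and
$$\Pr[Q'\in\mathcal D_j(W,Q)]\ge2p.$$
Replace $Q$ by the first such $Q'$ in a fixed order. This deterministic process stops within $k$ steps, and the final $\partial Q$ is a $\Delta$-core.

**Counting cores.** Consider all inputs within distance $R$ of some $w^\circ$. Fix the current partition $Q$ and the increment $j$. We count the possible $Q'$.

The value $c$ exceeds $\Delta$ and is within $R$ of $\mathsf{OPT}((w^\circ)^{-\partial Q})$. Hence $\theta$ takes at most $2+\log_2(1+2R/\Delta)$ values, each at most $2\bar\sigma/\Delta$. Fix one of them.

Couple $W$ edge by edge with $W^\circ=\mathbb G(\theta(w^\circ)^{-\partial Q})$. They differ in at most $\theta R$ edges in expectation. By (F3), except with probability $p$, they differ in at most $t=4\bar\sigma R/\Delta+\ln(1/p)$ edges. So each possible $Q'$ belongs to
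$$\bigcup_{W:\ |W\triangle W^\circ|\le t}\mathcal D_j(W,Q)$$
with probability at least $p$ over $W^\circ$. This union always has at most $n^{2t+O(k+j^3\nu)}$ members. There are therefore at most $p^{-1}n^{2t+O(k+j^3\nu)}$ possibilities for $Q'$.

The increments sum to less than $k$, so there are at most $2^k$ sequences of them. Multiplying over the steps, the logarithm of the number of cores is
$$O(k^3\bar\sigma\log^2n)+O(k\bar\sigma\log n)\cdot R/\Delta.$$
The second term is at most $\eta R$ when $C$ is large. Theorem 6 gives error $O(k^3\bar\sigma\log^4n/\epsilon)$. ∎

### 5.4 The lower bound

*Proof of Theorem 3, Part 2.* Take $w$ with $\Pr[\mathbb G(w)\text{ is blocking}]\le1/2$, and let $\lambda=\mathsf{OPT}(w)$. Capping all weights at $\lambda$ preserves both properties, so assume $\|w\|_1\le d\lambda$.

Let $\chi(W)$ indicate that $\mathsf{OPT}(W)=0$. For $W\sim\mathrm{Poi}(tw)$, put $\psi(t)=\mathbb E\chi(W)$. Then $\psi\ge1/2$ on $[0,1]$, and
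$$-\psi'(t)=\sum_iw_i\,\mathbb E[\chi(W)-\chi(W+\mathbf e_i)].$$
By the mean value theorem, we can fix $t\in[1/2,1]$ with $-\psi'(t)\le1$.

Run the algorithm on $LW$, with $L$, $\hat x$ and $p_i$ as in Section 4.5. By (F1) and (4),
$$\begin{aligned}
\mathbb E[\chi(W)W(\hat x)]
&\ge t\sum_iw_i\Big(\tfrac12\mathbb E[\chi(W+\mathbf e_i)p_i(W)]-L\delta\Big)\\
&\ge t\Big(\tfrac12\big(\psi(t)\lambda+\psi'(t)\big)-L\delta d\lambda\Big)\ \ge\ \frac{t(\lambda-4)}8.
\end{aligned}$$
Here we used $\sum_iw_ip_i(W)\ge\lambda$ and $L\delta d\le1/8$. If $\lambda>4$, the worst-case expected cost on inputs with optimum zero is thus at least $L(\lambda-4)/16$. Let $\lambda$ tend to $\sigma$. ∎

*Proof that $\sigma=O(g+1)$.* Take $w$ as above. The graph $\mathbb G(w)$ is a union of $16$ independent copies of $\mathbb G(w/16)$. So each copy is blocking with probability at most $1-2^{-1/16}<1/20$.

Let $v=w/32$ and $\mu=\mathsf{OPT}(2v)$, let $x$ be optimal, and draw $W\sim\mathrm{Poi}(2v)$. Then
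$$\mathbb E\,\mathsf{OPT}(W)\le\mathbb E[(1-\chi(W))W(x)]\le\mu/20+\sqrt\mu.$$
Hence $g\ge\mu/2-\mu/20-\sqrt\mu$, which gives $\mathsf{OPT}(w)=16\mu=O(g+1)$. ∎

### 5.5 An application to congruency-constrained cuts

**Corollary 13.** *Fix integers $q\ge2$ and $0\le r<q$. Consider finding a cheapest cut $(S,[n]\setminus S)$ with both sides nonempty and $|S|\equiv r\pmod q$. For large $n$ and $\epsilon,\delta$ as in Theorem 2, the optimal private error is $\mathrm{polylog}(n)/\epsilon$ if $r\equiv0$ or $r\equiv n\pmod q$. Otherwise it is $\tilde\Theta(n/\epsilon)$.*

*Proof.* In the first case, assume $r=0$ by complementing $S$. Let edges arrive at independent exponential times with rates $w_e$, so that $\mathbb G(w)$ is the graph at time $1$. We follow the contraction analysis of [KS96].

Suppose there are $c>q$ components. Any $q$ of them have a nonempty subcollection whose total size is divisible by $q$. Averaging over these choices shows that the weight between components is at least $c\,\mathsf{OPT}/(2q)$. So the expected time to reach $q$ components is $O(q\log n)/\mathsf{OPT}$. At that point at most $2^q$ feasible cuts contain no arrived edge, and hitting them all takes expected time $O(q)/\mathsf{OPT}$. Markov's inequality gives $\sigma=O(q\log n)$, and Theorem 3 applies.

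In the second case, split $[n]$ into a block of size $r$ containing $s$, a block of size $(n-r)\bmod q$ containing $t$, and at least $n/q-2$ blocks of size $q$. Let $N$ consist of the edges inside blocks. Then $N\cup\{st\}$ is blocking, but every assignment of the size-$q$ blocks to $s$ and $t$ is feasible. Lemma 11 forces $\nu>n/q-2$, so $\sigma=\Omega(n/\log n)$. Theorem 3 gives the lower bound, and the exponential mechanism gives the upper bound. ∎

## Appendix A: Additional Related Work

The closest earlier result is the black-box analysis of private $k$-cut in [CDFZ26], which builds on [GLM+10] and assumes a bound on the number of approximate cuts. The idea of adding weight before a private selection, used in Step 2 of Algorithm 1, comes from [GLM+10]. Lemma 8 is similar in spirit to hypergraph container theorems [BMS15, ST15], with the complements of cores acting as containers.

Beimel, Nissim and Stemmer [BNS13] characterize pure private learning by a representation dimension, with error measured relative to the size of the database. Our additive error does not grow with the total weight. Hardt and Talwar [HT10] give geometric bounds on the optimal error for linear queries.

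Fan and Zou [FZ26] and Imola, Pagh and Retschmeier [IPR26] recently developed lower-bound methods that are tight for several individual graph problems. Eliáš et al. [EKK+26] release all cuts in polynomial time with multiplicative error $1+\gamma$ and additive error $\tilde O(n/(\gamma\epsilon))$. That gives efficient algorithms for many cut problems, with nearly linear error regardless of the sampling gap.
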